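# A SHARP LOWER BOUND FOR FLAT SELF-CONCORDANT BARRIERS ON THE SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira gave a $(3/2)n$-self-concordant barrier for the hypercube whose Hessian metric is flat. We determine the cost of flatness on the simplex. Our barriers have locally Lipschitz Hessian, a class that contains the usual $C^3$ barriers and their limits. We prove that every flat barrier on the $n$-simplex has parameter at least $n^2$, although $n$ suffices without flatness. An explicit barrier of this class, which is not $C^3$, attains the bound. The bound follows from a general theorem: a polytope with a flat $\nu$-barrier has a combinatorially equivalent copy lying between concentric balls of radii $1$ and $\sqrt\nu$. We also find the optimal parameter for regular polygons, and show that some four-dimensional polytope has no flat barrier. For $C^\infty$ barriers on the simplex, $n^2$ is the exact threshold above which the metric can be made arbitrarily close to Euclidean in the bi-Lipschitz sense.

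**Keywords:** Self-concordant barrier, lower bounds, Hessian metric, null curvature, polytopes.

## 1 Introduction

The parameter $\nu$ of a self-concordant barrier controls the iteration bounds of interior point methods. Nesterov and Nemirovskii [12, Proposition 2.3.6] proved that $\nu\ge n$ on the hypercube and on the simplex, and $\nu=n$ is now known to be attainable on every convex body in $\mathbb R^n$, see [5], [10]. The Hessian of a barrier is also a Riemannian metric, whose geodesics guide efficient short-step methods (Nesterov and Todd [13]). The simplest case is that of a flat metric, where a change of variables turns all geodesics into straight lines. Papa Quiroz and Oliveira [14] showed that
$$\sum_{i=1}^n(2x_i-1)[\ln x_i-\ln(1-x_i)]$$
is a flat barrier for $[0,1]^n$ with parameter $3n/2$. On the hypercube only the constant can be improved: $-\sum_i\ln (x_i(1-x_i))$ is flat and has parameter $n$. However, the feasible sets in [14] are affine sections of the hypercube, and restriction to a section does not preserve flatness. Can another barrier restore flatness while keeping a parameter of order $n$?

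We show that this is impossible, already for the single constraint $\sum_i x_i=1$. On the $n$-simplex the least parameter of a flat barrier with locally Lipschitz Hessian is exactly $n^2$. The lower bound assumes no symmetry of the barrier and no asymptotic expansion at the boundary. We know of no earlier bound for this problem other than $\nu\ge n$.

The closest results concern the Hilbert metric, which is bi-Lipschitz equivalent to the metric of any self-concordant barrier. Bernig [2] and Vernicos [17] proved that on a polytope it is bi-Lipschitz equivalent to Euclidean space. Colbois and Verovic [6] proved the converse, so among convex bodies only polytopes can have flat barriers. We borrow from [17] the logarithmic coordinates on the barycentric subdivision. The link between flat Hessian metrics and the associativity equations is known, see Totaro [16], and the linear system of Section 3 is the one that Dubrovin [9] attaches to those equations.

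The paper is organized as follows. Subsections 1.1 and 1.2 collect notation and basic facts, and Section 2 states the results. In Section 3 we encode flat barriers by matrix fields. In Section 4 we rescale such a field and pass to a limit. In Section 5 we show that the limit comes from a new polytope, which has the old combinatorial type and is well rounded. Section 6 treats particular polytopes, and Section 7 treats smooth barriers.

### 1.1 Notation

1. $|\cdot|$ is the Euclidean norm and $\mathbb B$ is its closed unit ball.
2. $P^\circ$ is the interior of $P$, and $\operatorname{ri}G$ is the relative interior of $G$. A polytope is regarded as a subset of its affine hull.
3. $\|h\|_x=(\nabla^2F(x)[h,h])^{1/2}$, and $d_F$ is the associated length distance.
4. $\partial_a$ is the derivative in the direction $a$, and $[A,A']=AA'-A'A$.
5. $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants that depend only on the polytope, its subdivision and $\nu$.

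### 1.2 Basic facts on barriers and Lipschitz maps

**Definition 1.1** *A function $F$ on an open convex set $\Omega\subset\mathbb R^n$ is self-concordant if:*

1. *$F\in C^2$, and $\nabla^2F$ is positive definite and locally Lipschitz;*
2. *$F(x)\to\infty$ when $x$ tends to a boundary point of $\Omega$;*
3. *$|\nabla^3F(x)[h,h,h]|\le2\|h\|_x^3$ for almost every $x$ and all $h$.*

*It is a $\nu$-barrier for $\overline\Omega$ if, in addition,*

4. *$|\nabla F(x)[h]|\le\sqrt\nu\,\|h\|_x$ for all $x$ and $h$.*

For $F\in C^3$ this is the definition of [12], and the usual one-dimensional estimates remain valid. By condition 3, for $h\neq0$,
$$t\mapsto 1/\|h\|_{x+th}\quad\text{is 1-Lipschitz}\tag{1.1}$$
on almost every segment with direction $h$, hence on every segment by continuity. Integrating, and using condition 2, we get
$$\|h\|_x<1\ \Longrightarrow\ x+h\in\Omega,\tag{1.2}$$
$$\nabla F(x)[h]-\nabla F(x-h)[h]\ge\frac{\|h\|_x^2}{1+\|h\|_x}\ge\|h\|_x-1\qquad(x,\ x-h\in\Omega).\tag{1.3}$$
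For a $\nu$-barrier, integration of condition 4 along a segment gives
$$\nabla F(x)[y-x]\le\nu\qquad(y\in\overline\Omega).\tag{1.4}$$
Moreover,
$$x\pm h\in\overline\Omega\ \Longrightarrow\ \|h\|_x\le2\nu+2.\tag{1.5}$$
To see this, choose the sign of $h$ so that $\nabla F(x)[h]\le0$, apply (1.3) to $h/2$, and use (1.4) at $x-h/2$.

We use two facts about Lipschitz maps. First, the chain rule holds almost everywhere under a locally bi-Lipschitz change of variables. Second, Jacobian minors are weakly continuous [7, Chapter 8]: if maps with bounded Lipschitz constants converge locally uniformly, then every minor of their Jacobian matrices converges in the sense of distributions to the corresponding minor of the limit.

## 2 Definition of the problem and the main results

A barrier $F$ for a polytope $P\subset\mathbb R^n$ has *distortion at most $D$* if there is a bijection $\Psi:P^\circ\to\mathbb R^n$ with
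$$d_F(x,y)\le|\Psi(x)-\Psi(y)|\le D\,d_F(x,y).$$
It is *flat* if this holds with $D=1$. The metric is complete and $P^\circ$ is simply connected, so for smooth $F$ flatness is the same as null curvature. We study
$$\nu_0(P)=\inf\{\nu: P\text{ has a flat }\nu\text{-barrier}\},$$
with $\inf\emptyset=\infty$. Barriers are always understood in the sense of Definition 1.1.

**Theorem 2.1** *Suppose that the polytope $P\subset \mathbb R^n$ has a flat $\nu$-barrier, and let $0<\epsilon<1$. Then there is a polytope $Q\subset\mathbb R^n$, combinatorially equivalent to $P$, such that:*

1. *$\mathbb B\subset Q\subset\sqrt\nu\,\mathbb B$;*
2. *$\langle v,v-w\rangle\ge(1-\epsilon)|v-w|$ for every vertex $v$ of $Q$ and every $w\in Q$;*
3. *every proper face of $Q$ of positive dimension has inradius at least $1$ and circumradius at most $\sqrt{\nu-1}$, for a suitable Euclidean structure on its affine hull.*

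**Theorem 2.2**

1. *For the $n$-simplex, $\nu_0=n^2$, and the infimum is attained.*
2. *If a proper face of $P$ is a $k$-simplex, $k\geq 1$, then $\nu_0(P)\ge k^2+1$. The $\ell_1$-ball of dimension $n\ge2$ satisfies $(n-1)^2+1\le\nu_0\le n(n-1)$. For every integer $0<k<n$, the section $\{x\in[0,1]^n:\sum_ix_i=k\}$ satisfies $n^2/4\le\nu_0<\infty$.*
3. *Every $m$-gon satisfies $\nu_0\ge1/\sin^2(\pi/m)$. Equality holds for the regular $m$-gon if $m\ge4$.*
4. *Every combinatorial type of polytope of dimension at most three has a realization with a flat barrier. Some four-dimensional type has none.*

The barriers that attain these values are not $C^3$. The next theorem gives the meaning of $\nu_0$ within the classical theory.

**Theorem 2.3** *A polytope has a flat $\nu$-barrier if and only if, for every $\epsilon>0$, it has a $C^\infty$ $(\nu+\epsilon)$-barrier of distortion at most $1+\epsilon$.*

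Thus, if $\nu>n^2$, the $n$-simplex has $C^\infty$ $\nu$-barriers with distortion arbitrarily close to $1$. If $\nu<n^2$, the distortion of its $\nu$-barriers is bounded away from $1$.

## 3 Geometric properties: flat barriers and commuting matrices

In this section we pass from a flat barrier to a matrix field on Euclidean space, and back.

**Definition 3.1** *A Lipschitz map $M$ from $\mathbb R^n$ to the symmetric $n\times n$ matrices, with $M(0)=0$, is admissible if at almost every point:*

*(a) the trilinear form $\langle(\partial_aM)b,c\rangle$ is symmetric;*

*(b) $[\partial_aM,\partial_bM]=0$ for all $a,b$;*

*(c) $|\langle(\partial_aM)a,a\rangle|\le|a|^3$ for all $a$.*

By (a), (c) and polarization, admissible fields have a common Lipschitz constant. The class is invariant under the rescaling $M_R(p)=M(Rp)/R$, $R>0$. It is also closed under locally uniform limits. Indeed, (a) and (c) pass to weak limits, and each entry of the commutator in (b) is a sum of $2\times2$ Jacobian minors.

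The regularity statement in the next lemma goes back to Calabi and Hartman [4].

**Lemma 3.1** *Let $F$ be a flat barrier with isometry $\Psi$. Then $\Psi$ has a locally Lipschitz Jacobian matrix $J$, and $J^TJ=\nabla^2F$. As a function of $p=\Psi(x)$, this matrix satisfies $dJ=dM\,J$ for an admissible $M$.*

**Proof.** Fix a point. Choose affine coordinates in which it is $0$, with $\nabla^2F(0)=I$ and $\Psi(0)=0$. For $|x|,|y|\le r$ and $r$ small we have $d_F(x,y)=(1+O(r))|x-y|$. By polarization,
$$\langle\Psi(x),\Psi(y)\rangle=\langle x,y\rangle+O(r^3).$$
Let $A_r$ have the columns $\Psi(re_i)/r$, where $e_i$ are the coordinate vectors. Then $A_r^TA_r=I+O(r)$ and $A_r^T\Psi(x)=x+O(r^2)$. Hence $\Psi(x)+\Psi(-x)-2\Psi(0)=O(|x|^2)$, locally uniformly in the chosen point. So $\Psi$ has a locally Lipschitz derivative $J$, and $J^TJ=\nabla^2F$ because $\Psi$ is an isometry.

Put $T(a,b,c)=\langle\nabla^2\Psi[a,b],Jc\rangle$. Differentiation of $J^TJ=\nabla^2F$ shows that $T-\frac12\nabla^3F$ is skew in its last two arguments, almost everywhere. It is symmetric in the first two, so it vanishes. In the variable $p$, the matrix-valued form $\omega=dJ\,J^{-1}$ therefore satisfies
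$$\langle\omega(Ja)Jb,Jc\rangle=\tfrac12\nabla^3F[a,b,c].\tag{3.1}$$
In particular $\omega$ is bounded and its values are symmetric matrices.

By mollifying $J$ we obtain, in the sense of distributions,
$$\partial_a\,\omega(b)-\partial_b\,\omega(a)=[\omega(a),\omega(b)].$$
The left side is symmetric and the right side is skew, so both vanish. Thus $\omega=dM$ for a Lipschitz $M$ with $M(0)=0$, and (b) holds. Conditions (a) and (c) follow from (3.1). ■

The converse combines integrability with nonsmooth coefficients, as in Mardare [11], and a convexity argument of the kind used by Shima and Yagi [15]. We give a full proof.

**Lemma 3.2** *Let $M$ be admissible. There is a locally Lipschitz matrix field $J$ on $\mathbb R^n$ with*
$$dJ=dM\,J,\qquad J(0)=I,\qquad\det J=e^{\operatorname{tr}M}.$$
*There are also a $C^1$ diffeomorphism $\hat x$ of $\mathbb R^n$ onto an open convex set $\Omega$, with $\hat x(0)=0$, and a self-concordant function $\hat F$ on $\Omega$, such that, with $\hat y=\nabla\hat F\circ\hat x$,*
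$$d\hat x=J^{-1}dp,\qquad d\hat y=J^Tdp,\qquad\|h\|_{\hat x(p)}=|J(p)h|.\tag{3.2}$$

**Proof.** Let $M^\delta$ be a mollification of $M$. Define $J^\delta$ by solving $dJ^\delta=dM^\delta J^\delta$ along rays, with $J^\delta(0)=I$. Fix $a$ and put $E^\delta=\partial_aJ^\delta-(\partial_aM^\delta)J^\delta$. For fixed $p$, the function $Z(t)=tE^\delta(tp)$ satisfies
$$\dot Z=(\partial_pM^\delta)Z+t\,[\partial_pM^\delta,\partial_aM^\delta]J^\delta,\qquad Z(0)=0,$$
where the coefficients are evaluated at $tp$. The commutators are locally uniformly bounded and tend to $0$ almost everywhere, by (b). Hence the same is true of $E^\delta$. A subsequence of $J^\delta$ therefore converges locally uniformly to the required $J$. The determinant is given by Liouville's formula.

Condition (a) implies $dM\wedge dp=0$. So $J^{-1}dp$ and $J^Tdp$ are closed, and we let $\hat x,\hat y$ be their primitives vanishing at $0$. The map $\hat x$ is a local diffeomorphism, and in these local coordinates $\hat y$ has the symmetric Jacobian $J^TJ$. Thus $\langle\hat y,d\hat x\rangle=dg$ for a function $g$ on $\mathbb R^n$. In the coordinates $\hat x$, its Hessian is $J^TJ$ and its third derivative in the direction $h$ is $2\langle(\partial_aM)a,a\rangle$ with $a=Jh$. Conditions 1 and 3 of Definition 1.1 therefore hold locally.

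Let $\Omega$ be the set of $h$ for which the solution of $\dot c=J(c)h$, $c(0)=0$, exists on $[0,1]$, and put $\pi(h)=c(1)$. The set $\Omega$ is open and star-shaped, $\pi$ is continuous, and $\hat x\circ\pi$ is the identity. Put $\hat F=g\circ\pi$. We claim that
$$[0,h)\subset\Omega,\quad h\notin\Omega\quad\Longrightarrow\quad\hat F(th)\to\infty\ \text{ as }t\uparrow1.\tag{3.3}$$
Indeed, the speed $|\dot c(t)|=\|h\|_{th}$ is then unbounded. By (1.1) it is at least $1/(1-t)$, and two integrations give (3.3).

Suppose that $a,b\in\Omega$ and $[a,b]\not\subset\Omega$. Take the least $s\in(0,1]$ with $[sa,sb]\not\subset\Omega$. For $s'<s$ the function $\hat F$ is convex on $[s'a,s'b]$, so it is bounded there by its maximum on $[0,a]\cup[0,b]$. This contradicts (3.3) for $h\in[sa,sb]\setminus\Omega$. Hence $\Omega$ is convex.

If $a_i\in\Omega$ and $a_i\to h\in\partial\Omega$, then $\hat F(th)\le\liminf_i\max\{\hat F(0),\hat F(a_i)\}$ for every $t\in[0,1)$. So (3.3) gives condition 2.

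Finally, $\pi(\Omega)$ is open. It is also closed: if $\pi(a_i)\to p$, then $a_i\to\hat x(p)$ and the Hessians at $a_i$ are bounded, so $\hat x(p)\in\Omega$ by (1.2), and $p=\pi(\hat x(p))$. Thus $\pi$ is onto, and it is the inverse of $\hat x$. ■

## 4 The limit at infinity

Assume that $0\in P^\circ$. Choose a point $f_G\in\operatorname{ri}G$ in every nonempty face $G$, with $f_P=0$. For a flag of faces $P=G_0\supset G_1\supset\dots\supset G_n=\{v\}$, write $f_k=f_{G_k}$ and $d_k=f_k-f_{k-1}$. The *flag simplices*, whose points are
$$x=\sum_{k=1}^ns_kd_k=\sum_{k=0}^n(s_k-s_{k+1})f_k,\qquad1=s_0\ge s_1\ge\dots\ge s_n\ge s_{n+1}=0,$$
form a barycentric subdivision of $P$. The numbers $s_k$, and the faces $G_k$ for which $s_k>s_{k+1}$, depend only on $x$. So we can define, on $P^\circ=\{s_1<1\}$,
$$u_k=-\ln(1-s_k),\qquad\Lambda(x)=\sum_{k=1}^nu_kd_k=\sum_{k=1}^n(u_k-u_{k+1})f_k.$$
The map $\Lambda$ is a homeomorphism of $P^\circ$ onto $\mathbb R^n$. It sends the part of each flag simplex in $P^\circ$ onto the *flag cone* spanned by $f_1,\dots,f_n$.

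Let $\Sigma_v$ be the union of the cones of the flags that end at $v$. Since $v-x=\sum_ke^{-u_k}d_k$, we have
$$\Lambda\big(v+e^{-t}(x-v)\big)=\Lambda(x)+tv\qquad(\Lambda(x)\in\Sigma_v,\ t\ge0).\tag{4.1}$$

The following estimate is a version of the theorem of Vernicos [17].

**Lemma 4.1** *For a $\nu$-barrier on $P$, in each flag simplex,*
$$\Big\|\sum_kh_kd_k\Big\|_x\asymp\sum_ke^{u_k}|h_k|.$$
*Consequently $\Lambda$ is bi-Lipschitz from $(P^\circ,d_F)$ to $\mathbb R^n$.*

**Proof.** By (1.2) and (1.5), $\|h\|_x\asymp\max_\ell|\nabla\ell[h]|/\ell(x)$, where the inequalities $\ell\ge0$ define the facets of $P$. Given $\ell$, let $j$ be the first index with $\ell(f_j)=0$, or $j=n+1$ if there is none. Then $\ell(f_k)=0$ for all $k\ge j$, so $\ell(x)\asymp1-s_j=e^{-u_j}$. Also $\nabla\ell[h]$ involves only the $h_k$ with $k\le j$. Since $u_k\ge u_j$ for these $k$, the upper estimate follows.

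Each $j\le n$ occurs for some facet, and then the coefficient of $h_j$ is nonzero. Induction on $j$ gives $e^{u_j}|h_j|=O(\|h\|_x)$. The last assertion follows from $du_k=e^{u_k}ds_k$. ■

The main point of the next proposition is (iii). It says that, on a large scale, a homothety towards a vertex changes $M$ by a multiple of the identity.

**Proposition 4.1** *If $P$ has a flat $\nu$-barrier, there are an admissible field $M$ and a bi-Lipschitz bijection $\Theta$ of $\mathbb R^n$, with $\Theta(0)=0$, such that:*

*(i) $\operatorname{tr}M(p)\ge\kappa|p|$ for some $\kappa>0$ and all $p$;*

*(ii) $|\Theta(q+tv)-\Theta(q)|\le\sqrt\nu\,t$;*

*(iii) $M(\Theta(q+tv))=M(\Theta(q))+tI$.*

*Here (ii) and (iii) hold for every vertex $v$, every $q\in\Sigma_v$ and every $t\ge0$.*

**Proof.** Take $\Psi$ with $\Psi(0)=0$, and let $J$ and $M^0$ be given by Lemma 3.1. The map $\Theta^0=\Psi\circ\Lambda^{-1}$ is bi-Lipschitz. Along a sequence $R\to\infty$, the maps $M^0(Rp)/R$ and $\Theta^0(Rq)/R$ converge locally uniformly to an admissible $M$ and a bi-Lipschitz bijection $\Theta$. We work in one flag cone, with coordinates $q=\sum_ku_kd_k$.

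(i) By Lemma 4.1, $\operatorname{tr}M^0=\ln|\det J|+\text{const}=\sum_ku_k+O(1)$. Hence $\operatorname{tr}M(\Theta(q))=\sum_ku_k\asymp|\Theta(q)|$.

(ii) Let $x_t=\Lambda^{-1}(q+tv)$. By (4.1), $\dot x_t=v-x_t$, and Lemma 4.1 gives $\|\dot x_t\|_{x_t}=O(1)$. The function $\sigma(t)=\nabla F(x_t)[\dot x_t]$ is therefore bounded, uniformly in $q$. It satisfies $\sigma\le\nu$ by (1.4), and $\dot\sigma+\sigma=\|\dot x_t\|_{x_t}^2$. By the Cauchy–Schwarz inequality,
$$d_F(x_0,x_t)^2\le t\int_0^t(\dot\sigma+\sigma)\le t\,(\nu t+O(1)).$$
Rescaling gives (ii).

(iii) Put $w_k=\ln|Jd_k|$ and $z_k=Jd_k/|Jd_k|$. By Lemma 4.1, $w_k=u_k+O(1)$. In the variable $p$ we have $\partial_aw_k=\langle(\partial_aM^0)z_k,z_k\rangle$, so $w_k$ is Lipschitz. Fix a unit vector $z$ and consider the map
$$\Gamma=\big(\langle M^0z,z\rangle-w_k\big)_{k=1}^n .$$
At almost every point the matrices $\partial_aM^0$ are diagonal in a common orthonormal basis. The diagonal matrices modulo $\mathbb RI$ form a space of dimension $n-1$. So there is $a\ne0$ with $\partial_aM^0\in\mathbb RI$, and for this $a$ we have $\partial_a\Gamma=0$. Thus the Jacobian determinant of $\Gamma$ vanishes almost everywhere.

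The maps $q\mapsto\Gamma(\Theta^0(Rq))/R$ have bounded Lipschitz constants and zero Jacobian determinant. They converge to $(\mu-u_k)_{k=1}^n$, where $\mu=\langle(M\circ\Theta)z,z\rangle$. By weak continuity of the determinant,
$$0=\det\Big(\frac{\partial\mu}{\partial u_j}-\delta_{jk}\Big)=(-1)^n\Big(1-\sum_j\frac{\partial\mu}{\partial u_j}\Big)$$
almost everywhere. Since $v=\sum_jd_j$, this says $\partial_v\mu=1$. As $z$ is arbitrary, (iii) follows on almost every ray, and on every ray by continuity. ■

## 5 The limit polytope

In this section we prove Theorem 2.1. Let $(M,\Theta)$ be any pair with the properties in Proposition 4.1. From now on $J,\hat x,\hat y,\Omega,\hat F$ are given by Lemma 3.2 for this $M$, and local norms and lengths refer to $\hat F$. By (3.2), $\hat x$ is an isometry from $\mathbb R^n$ to $(\Omega,d_{\hat F})$. Put
$$Q=\overline\Omega,\qquad\Omega_v=\hat x(\Theta(\Sigma_v)).$$
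By (1.2), $\mathbb B\subset Q$. The volume of $Q$ is $\int e^{-\operatorname{tr}M}dp$, which is finite by (i). So the convex set $Q$ is bounded.

A *$v$-curve* is a curve $c(t)=\Theta(q+tv)$, $t\ge0$, with $q\in\Sigma_v$. We write $c_v$ for the one with $q=0$, and define its mean velocities
$$\alpha_v(\tau)=\tau\int_0^\infty e^{-\tau t}\dot c_v(t)\,dt\quad(\tau>0),\qquad\hat v=\alpha_v(1).$$
By (ii), $|\alpha_v(\tau)|\le\sqrt\nu$.

**Lemma 5.1** *Along every $v$-curve, $J(c(t))=e^tJ(c(0))$ and $\hat x(c(t))\to\hat v$. Moreover,*
$$\|\hat v-a\|_a\le\sqrt\nu\quad(a\in\Omega_v),\qquad a+\frac{a-\hat v}{\sqrt\nu}\in Q\quad(a\in\overline{\Omega_v}).\tag{5.1}$$
*Every extreme point of $Q$ is one of the points $\hat v$.*

**Proof.** By (iii) and the chain rule, $\partial_v(J\circ\Theta)=J\circ\Theta$ almost everywhere in $\Sigma_v$. This gives the first assertion, by continuity. Hence
$$\lim_{t\to\infty}\hat x(c(t))=\hat x(c(0))+J(c(0))^{-1}\int_0^\infty e^{-t}\dot c(t)\,dt.\tag{5.2}$$
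For $c=c_v$ this limit is $\hat v$. For general $q$, the path $s\mapsto\Theta(sq+tv)$, $0\le s\le1$, joins $c_v(t)$ to $c(t)$. Its length is bounded independently of $t$, and $J^{-1}=O(e^{-t})$ on it. So the limit is again $\hat v$.

The first part of (5.1) follows from (5.2) and (ii), and the second from (1.2). Thus a point of $\overline{\Omega_v}$ other than $\hat v$ is not extreme. The sets $\overline{\Omega_v}$ cover $Q$. ■

**Lemma 5.2** *Let $\xi_v$ be a cluster point of $\alpha_v(\tau)$ as $\tau\to0$. Then*
$$\langle\xi_v,J(p)h\rangle\ge|J(p)h|\qquad(p\in\Theta(\Sigma_v),\ h\in\hat v-Q).\tag{5.3}$$
*Consequently, for every $a\in\Omega$,*
$$a\pm h\in Q\ \Longrightarrow\ \|h\|_a\le\nu.\tag{5.4}$$

**Proof.** Let $c$ be the $v$-curve that starts at $p$. Put $a_t=\hat x(c(t))$ and $Y(t)=e^{-t}J(p)^{-T}\hat y(c(t))$. By (3.2), $\dot Y=\dot c-Y$, so $Y$ is bounded.

It suffices to treat $h=\hat v-w$ with $w\in\Omega$. Then $a_t-h\to w$, and (1.3) gives, for large $t$,
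$$e^t\langle Y(t),J(p)h\rangle=\nabla\hat F(a_t)[h]\ge\|h\|_{a_t}-O(1)=e^t|J(p)h|-O(1).$$
Hence $\liminf_t\langle Y(t),J(p)h\rangle\ge|J(p)h|$. Now $Y-\dot c_v$ is the derivative of the bounded function $c-c_v-Y$. Integration by parts gives
$$\tau\int_0^\infty e^{-\tau t}Y(t)\,dt=\alpha_v(\tau)+O(\tau),$$
and (5.3) follows.

For (5.4), choose $v$ with $a=\hat x(p)\in\Omega_v$. With $J=J(p)$, (5.3) and (5.1) give
$$2|Jh|\le|J(\hat v-a+h)|+|J(\hat v-a-h)|\le2\langle\xi_v,J(\hat v-a)\rangle\le2\nu.\qquad■$$

**Lemma 5.3** *The map $v\mapsto\hat v$ is a combinatorial equivalence between $P$ and $Q$. If $G$ is a proper face of $P$, every cluster point of $\hat x(\Theta(tf_G))$ as $t\to\infty$ lies in the corresponding face of $Q$.*

**Proof.** By (5.3) at $p=0$, the point $\hat v$ is the unique maximizer of $\langle\xi_v,\cdot\rangle$ on $Q$. Together with Lemma 5.1, this shows that $Q$ is a polytope whose vertices are exactly the points $\hat v$.

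Suppose that $\hat v=\hat w$. At $c_v(t)$ and $c_w(t)$ we have $J=e^tI$. By (5.1), their images under $\hat x$ are within Euclidean distance $2\sqrt\nu e^{-t}$. By (1.2), $Q$ contains the balls of radius $e^{-t}$ about both images, and hence about every point of the segment between them. By (5.4), this segment has $\hat F$-length at most $2\nu^{3/2}$. So $|\Theta(tv)-\Theta(tw)|$ is bounded, which forces $v=w$.

Next let $H$ be a proper face of $Q$, and suppose that $a_i=\hat x(\Theta(q_i))\to a\in\operatorname{ri}H$. Then $|q_i|\to\infty$, and we may assume $q_i/|q_i|\to q$. We claim that
$$q\in\Sigma_v\quad\text{whenever }\hat v\in H.\tag{5.5}$$
By (5.1), the extreme point $\hat v$ is not in $\overline{\Omega_w}$ for $w\ne v$. So $\hat v$ has an open neighborhood $U$ with $U\cap\Omega\subset\Omega_v$. Choose $h$ with $a+h\in U\cap\operatorname{ri}H$, and then $\lambda>0$ with $a+sh\in\operatorname{ri}H$ for $-\lambda\le s\le1+\lambda$.

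For large $i$ we have $a_i+sh\in\Omega$ for all these $s$. Indeed, the facet functions that vanish on $H$ are constant in the direction $h$, and the others are positive on $\operatorname{ri}H$. By (5.4), the segment from $a_i$ to $a_i+h\in\Omega_v$ has length at most $\nu/\lambda$. So $q_i$ stays at bounded distance from the closed cone $\Sigma_v$, which proves (5.5).

The vector $q$ is a positive combination of the points $f_G$ over a unique nonempty chain of proper faces. It belongs to $\Sigma_v$ only if $v$ lies in all faces of that chain. By (5.5), the vertices of any proper face of $Q$ therefore come from a proper face of $P$.

Conversely, let $G$ be a proper face of $P$, and let $a$ be a cluster point of $\hat x(\Theta(tf_G))$. It lies in $\operatorname{ri}H$ for a proper face $H$ of $Q$. If $v\in G$, then $a\in\overline{\Omega_v}$, and (5.1) forces $\hat v\in H$. If $\hat v\in H$, then $f_G\in\Sigma_v$ by (5.5), so $v\in G$. Thus the vertices of $G$ correspond exactly to those of $H$. The two statements together show that the facets of $P$ and $Q$ correspond. ■

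**Proof of Theorem 2.1.** Choose a sequence $\tau\to0$ along which $\alpha_v(\tau)\to\xi_v$ for all $v$. Fix one of its terms, $1/R$, with $|\alpha_v(1/R)-\xi_v|\le\epsilon$ for all $v$. The pair $M(Rp)/R$, $\Theta(Rq)/R$ again has the properties in Proposition 4.1, and its mean velocities are $\alpha_v(\tau/R)$. Passing to this pair keeps the cluster points $\xi_v$, so we may assume that $|\hat v-\xi_v|\le\epsilon$.

By Lemma 5.3, $Q$ is combinatorially equivalent to $P$. Assertion 1 holds because $\mathbb B\subset Q$ and $|\hat v|\le\sqrt\nu$. Assertion 2 follows from (5.3) at $p=0$.

For assertion 3, let $H$ correspond to the proper face $G$, and put $a_t=\hat x(\Theta(tf_G))$. By (5.1), $\|\hat v-a_t\|_{a_t}\le\sqrt\nu$ for every vertex $\hat v$ of $H$. Let $b_t$ be the point of $H$ nearest to $a_t$ in this norm. Then $\|b_t-a_t\|_{a_t}\ge1$ by (1.2), so
$$\|\hat v-b_t\|_{a_t}^2\le\|\hat v-a_t\|_{a_t}^2-\|b_t-a_t\|_{a_t}^2\le\nu-1.$$
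Along a subsequence, $a_t\to a\in H$ and $b_t\to b\in H$, and the norms $\|\cdot\|_{a_t}$ converge on the linear span of $H-H$ to a seminorm $N$. By (1.2), $a+\{N<1\}\subset H$. So $N$ is a Euclidean norm, and the inradius of $H$ is at least $1$. Also $N(\hat v-b)\le\sqrt{\nu-1}$ for every vertex of $H$. ■

## 6 Application to particular polytopes

In this section we prove Theorem 2.2. We first give the barriers that match the lower bounds.

### 6.1 A flat barrier

A polytope with $0\in P^\circ$ is *perfectly centered* [3], [8] if the orthogonal projection of $0$ on the affine hull of each nonempty face $G$ lies in $\operatorname{ri}G$. We then take these projections as the points $f_G$ of Section 4. The vector $d_k$ is parallel to $G_{k-1}$ and orthogonal to $G_k$, so $d_1,\dots,d_n$ are orthogonal for every flag.

**Proposition 6.1** *A perfectly centered polytope has a flat barrier with parameter $\max|v|^2/\min|d_k|^2$. The maximum is over the vertices, and the minimum is over all flags and all $k$.*

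**Proof.** Scale $P$ so that $\min|d_k|=1$. Let $\phi(s)=-s-\ln(1-s)$, and define on each flag simplex
$$F(x)=\sum_{k=1}^n|d_k|^2\phi(s_k).$$
Let $\Pi_k$ be the orthogonal projector onto the normal space of $G_k$. Summation by parts gives
$$F=\sum_{k=1}^n\big(\phi(s_k)-\phi(s_{k+1})\big)|f_k|^2,\qquad\nabla F=\sum_{k=1}^n\big(\phi'(s_k)-\phi'(s_{k+1})\big)f_k,$$
$$\nabla^2F=I+\sum_{k=1}^n\big(\phi''(s_k)-\phi''(s_{k+1})\big)\Pi_k.$$
Only the faces with $s_k>s_{k+1}$ contribute, so these expressions agree where flag simplices meet. Hence $F\in C^2$ and its Hessian is locally Lipschitz. Also $F\geq\phi(s_1)\to\infty$ at the boundary.

For $h=\sum_kh_kd_k$, put $\eta_k=h_k/(1-s_k)$. Inside a flag simplex,
$$\nabla F[h]=\sum_k|d_k|^2s_k\eta_k,\qquad\|h\|_x^2=\sum_k|d_k|^2\eta_k^2,\qquad\nabla^3F[h,h,h]=2\sum_k|d_k|^2\eta_k^3.$$
Condition 3 follows from $|\eta_k|\le\|h\|_x$. Condition 4 follows from the Cauchy–Schwarz inequality and $\sum_k|d_k|^2=|v|^2$. Finally, $\partial_h\Lambda=\sum_k\eta_kd_k$ has length $\|h\|_x$, so $\Lambda$ is an isometry onto $\mathbb R^n$. ■

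### 6.2 Optimal parameters

**Proof of Theorem 2.2, assertions 1–3.** We recall why a $k$-simplex with inradius at least $1$ has circumradius $\rho\ge k$. Let $v_i$ be its vertices, $\lambda_i$ its barycentric coordinates, and $a,b$ the centers of the inner and outer balls. Then $|\nabla\lambda_i|\le\lambda_i(a)$, so
$$1-\lambda_i(b)=\langle\nabla\lambda_i,v_i-b\rangle\le\rho\,\lambda_i(a).$$
Summing over $i$ gives $k\le\rho$. Theorem 2.1 now yields $\nu\ge n^2$ for the $n$-simplex, and $\nu\ge k^2+1$ if a proper face is a $k$-simplex.

The standard simplex in $\mathbb R^{n+1}$ is perfectly centered about its barycenter. A face with $j$ vertices has $|f_G|^2=1/j-1/(n+1)$. Thus $|v|^2=n/(n+1)$ and $\min|d_k|^2=1/(n(n+1))$, and Proposition 6.1 gives the parameter $n^2$.

The $\ell_1$-ball is perfectly centered, and its facets are $(n-1)$-simplices. A proper face with $j$ vertices has $|f_G|^2=1/j$, which gives the parameter $n(n-1)$.

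The section $\{x\in[0,1]^n:\sum_ix_i=k\}$ is perfectly centered about its barycenter, because projection on a face makes the free coordinates equal. Fixing $k-1$ coordinates at $1$, or $n-k-1$ coordinates at $0$, gives faces that are simplices of dimensions $n-k$ and $k$. Hence $\nu_0\ge\max\{k,n-k\}^2\ge n^2/4$.

For an $m$-gon, assertion 2 of Theorem 2.1 says that the normal cone of $Q$ at each vertex $v$ contains $v+(1-\epsilon)\mathbb B$. Its angle is therefore at least $2\arcsin((1-\epsilon)/\sqrt\nu)$. The $m$ angles add up to $2\pi$, and letting $\epsilon\to0$ gives $\nu\ge1/\sin^2(\pi/m)$. The regular $m$-gon with $|v|=1$ has $|d_1|=\cos(\pi/m)$ and $|d_2|=\sin(\pi/m)$. So Proposition 6.1 gives equality for $m\ge4$. ■

### 6.3 A polytope without flat barriers

We use two published results.

- Every combinatorial type of 3-polytope has a perfectly centered realization [8, Theorem 3.4].
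- For every polygon $D$ with algebraic vertices there is a 4-polytope with a distinguished 2-face that is projectively equivalent to $D$ in every realization. This is due to Below [1] and Dobbins [8, Theorem 2.1].

Dobbins used the second result to obstruct perfect centering, and we follow his reduction. The condition in Theorem 2.1 is weaker than perfect centering, so we need our own polygon.

**Proof of Theorem 2.2, assertion 4.** The positive statement follows from the first result above, regular polygons, and Proposition 6.1.

Let $\gamma(t)=(t,t^3)$. For an integer $N\ge2$, let $D_N$ be the convex polygon with the 22 vertices $\gamma(i)$ and $\gamma(i+1/N)$, $i=1,\dots,11$. Let $S_N$ be the combinatorial type of the associated 4-polytope. Suppose that, for infinitely many $N$, some realization of $S_N$ has a flat barrier.

Theorem 2.1 gives a realization $Q$ in which $\langle v,w-v\rangle<0<\langle w,w-v\rangle$ for every edge $[v,w]$. So the restriction of $|\cdot|^2$ to each edge has a critical point inside that edge.

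The distinguished face of $Q$ is the image of $D_N$ under a projective map $A/l$, where $A:\mathbb R^2\to\mathbb R^4$ and $l:\mathbb R^2\to\mathbb R$ are affine. Put $g_1=|A|^2$ and $g_2=l^2$. These polynomials have degree at most two. They are linearly independent, because $|\cdot|^2$ is not constant on a plane. On each edge of $D_N$ there is a point where the form
$$g_2\,dg_1-g_1\,dg_2$$
vanishes in the direction of that edge.

A change of basis in the span of $g_1,g_2$ multiplies this form by a nonzero constant. We may therefore make their coefficient vectors orthonormal and let $N\to\infty$ along a subsequence. The eleven short edges converge to the points $\gamma(i)$, and their directions converge to the tangents there. We obtain independent polynomials $g_1,g_2$ of degree at most two for which the Wronskian of $g_1\circ\gamma$ and $g_2\circ\gamma$ vanishes at $1,\dots,11$.

The six monomials of degree at most two restrict on $\gamma$ to $1,t,t^2,t^3,t^4,t^6$. So $g_1\circ\gamma$ and $g_2\circ\gamma$ are independent and have degree at most six. Their Wronskian is then a nonzero polynomial of degree at most ten, a contradiction. Hence, for all large $N$, no realization of $S_N$ has a flat barrier. ■

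## 7 Smooth barriers

**Proof of Theorem 2.3.** Let $F$ be a flat $\nu$-barrier, and let $\delta>0$. Take a locally finite smooth partition of unity $(\rho_i)$ on $P^\circ$ with compact supports. Let $F_i$ be a mollification of $F$ near the support of $\rho_i$, and put $\tilde F=\sum_i\rho_iF_i$.

As the radius of mollification tends to zero, $F_i\to F$ in $C^2$ on this support, and $|\nabla^3F_i[h,h,h]|\le(2+o(1))\|h\|_x^3$ there. Since $\sum_i\rho_i=1$, the difference $\nabla^3\tilde F-\sum_i\rho_i\nabla^3F_i$ involves only derivatives of $F_i-F$ of order at most two. So the radii can be chosen such that, everywhere,
$$|\tilde F-F|\le1,\qquad|\nabla(\tilde F-F)[h]|\le\delta\|h\|_x,\qquad|\nabla^2(\tilde F-F)[h,h]|\le\delta\|h\|_x^2,$$
$$|\nabla^3\tilde F[h,h,h]|\le(2+\delta)\|h\|_x^3.$$
After multiplication by a suitable constant $1+O(\delta)$, the function $\tilde F$ is a $C^\infty$ barrier with parameter $\nu+O(\delta)$ and distortion $1+O(\delta)$.

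Conversely, let $F_i$ be $(\nu+1/i)$-barriers of distortion at most $1+1/i$, with maps $\Psi_i$. Assume $0\in P^\circ$, $F_i(0)=0$ and $\Psi_i(0)=0$. By (1.2) and (1.5), all their metrics are uniformly equivalent to one complete metric. Conditions 3 and 4 then bound their third and first derivatives on compact sets. A subsequence converges locally in $C^2$ to a function $F$ that satisfies conditions 1, 3 and 4 with parameter $\nu$.

For $b\in\partial P$, (1.2) gives $\nabla^2F_i(tb)[b,b]\ge(1-t)^{-2}$. Hence $F(tb)\ge-\ln(1-t)-O(1)$ uniformly in $b$, which is condition 2.

By the uniform equivalence of the metrics, almost shortest curves between points of a compact set stay in a fixed compact set. So $d_{F_i}\to d_F$ locally uniformly. Along a further subsequence, the maps $\Psi_i$ and their inverses converge to an isometry between $(P^\circ,d_F)$ and $\mathbb R^n$, and to its inverse. ■

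## 8 Concluding Remarks

The combination of null curvature and linear parameter found in [14] does not extend from the hypercube to its sections. On the simplex, flatness raises the optimal parameter from $n$ to exactly $n^2$, so the factor $\sqrt\nu$ in the short-step iteration bound grows from $\sqrt n$ to $n$. Every polytope is affinely equivalent to a section of a hypercube, so some feasible sets of the form considered in [14] have no flat barrier at all.

Two questions are not settled here. Our compactness argument gives no explicit lower bound for the distortion when $\nu<n^2$. We also do not know whether $\nu\ge n^2$ remains true on the simplex when null curvature is relaxed to nonpositive curvature.
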